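# Minimal Dimension of Exact Koopman Embeddings of Block-Oriented Polynomial Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iacob, Tóth, and Schoukens constructed exact finite Koopman models for networks of linear dynamic and static polynomial blocks. These models are large, and we determine how much smaller an exact model can be. We consider single-input single-output series chains in which minimal linear blocks without feedthrough alternate with polynomials of degree at least two. The comparison is with all models whose dynamics and output are linear in the lifted state, with arbitrary observables and arbitrary dependence on the input. For *every* such chain, their construction, with repeated monomials deleted, is optimal up to a factor that depends only on the largest block order and the largest degree. For bounded orders and degrees, the ratio of the minimal dimension to theirs tends to one with the depth if and only if no zero of a linear block suppresses a complex free motion of the leading part of the chain. This holds, for example, when the blocks have no finite zeros. Every chain with ten stages needs more than $3\cdot10^7$ lifted states.

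## 1. Introduction

The Koopman framework replaces a nonlinear system by a model that is linear in a larger state. Whether this helps in analysis and control depends on the dimension of the new state. Iacob, Tóth, and Schoukens [6] gave an algorithm that turns any series–parallel network of *linear time-invariant* (LTI) blocks and static polynomials into an exact *polynomial input time-invariant* (PITI) model. The model is bilinear if the network begins with a linear block and no linear block has feedthrough. Each nonlinearity is absorbed by taking Kronecker powers of the whole current state, so the dimension grows quickly. In one of their examples, six physical states give 931 lifted states, of which 103 remain once repetitions are deleted. They do not examine whether other observables could do much better.

Earlier work mainly concerns existence and general minimality criteria. Finite Volterra series were related to bilinear systems by Brockett [1] and to graded polynomial cascades by Crouch [2]. Minimal bilinear realizations are characterized in [3], and immersion into a bilinear system is governed by the observation space [4]; see [13] for discrete time. Recent existence conditions for Koopman embeddings are given in [12] and, through the Lie algebra of the system, in [8]. The classical theory expresses the minimal dimension as a rank, but does not evaluate that rank for a deep chain.

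The obvious way to bound the rank from below is to count the exponential modes of the free response. This can fail badly when poles are resonant. For a chain of $d$ integrators and squarers, the free response has a linear model of dimension $2^d-1$, whereas [6] uses $2^{(1+o(1))d^2/2}$ observables. One might therefore expect chains with special poles or sparse polynomials to have far smaller embeddings.

We show that such savings disappear when the model must also reproduce the effect of the input. For scalar series chains without feedthrough, and for models linear in the lifted state, we prove the following.

- The dimension in [6], after deleting repetitions, is minimal up to a constant factor for all parameter values. The factor depends only on the largest block order and degree, and not on the depth.
- For bounded orders and degrees, this dimension is asymptotically minimal as the depth grows exactly when a non-blocking condition on the zeros holds.
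- An explicit lower bound holds at every depth $d\ge3$. For equal degrees, it is the dimension that [6] assigns to the chain with its last two stages removed.
- Examples show that the constant factor must depend on both the order and the degree.

The proofs use three known devices: extracting the top-degree term of a polynomial field by repeated brackets [7], the growth criterion for integral dependence [10], and counting dimensions by leading monomials. The new step is a family of bracket identities that place products of polynomials from different stages in the observation space.

Section 2 sets up the problem. Section 3 states and proves the dimension theorems, Section 4 gives examples, and Section 5 concludes. Two auxiliary results are proved in Appendix A.

## 2. Preliminaries and Problem Setting

We first define the chains, then count the observables used in [6], and finally specify the models with which that construction is compared.

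### 2.1. Block-oriented chains

A *chain* of depth $d$ consists of the stages
$$
\dot x_i=A_ix_i+b_iv_{i-1},\qquad y_i=c_ix_i,\qquad v_i=f_i(y_i),\qquad i=1,\dots,d, \tag{2.1}
$$
with scalar input $v_0=u$ and scalar output $y=v_d$. Each $(A_i,b_i,c_i)$ is a real minimal realization of order $n_i\ge1$, with transfer function $G_i$. Each $f_i$ is a real polynomial of degree $p_i\ge2$. We write $\bar n$ and $\bar p$ for upper bounds on the orders and degrees. Stability is not assumed.

A vector with $n_i$ polynomial entries, such as $b_i$, is identified with the vector field that has this vector as its $x_i$-component and no other component. Then (2.1) reads
$$\dot x=F(x)+ub_1,\qquad y=h(x).$$
Vector fields act on polynomials as derivations. We write $[X,Y]=XY-YX$ and $\dot P=FP$. The notation $x_{<j}$ stands for $(x_1,\dots,x_{j-1})$, and $x_{\le j}$ and $x_{>j}$ are analogous. A product of linear spaces means the span of the products of their elements.

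By observability, the functions
$$\xi_{j,k}=c_jA_j^kx_j,\qquad 0\le k<n_j,$$
are coordinates for $x_j$. Monomials $\xi^\alpha$ are taken in these coordinates, with $\alpha=(\alpha_1,\dots,\alpha_d)$ and $\alpha_j\in\mathbb N^{n_j}$.

### 2.2. Weights and the Kronecker embedding

Set
$$w_1=1,\qquad w_{j+1}=p_jw_j,\qquad W=w_{d+1}.$$
Each coordinate of $x_j$ has weight $w_j$, so $\xi^\alpha$ has weight $\operatorname{wt}(\alpha)=\sum_jw_j|\alpha_j|$. Let $H_j(s)$ be the number of monomials in $x_{\le j}$ of weight at most $s$, and put
$$K_d=H_d(W).$$

The field $F$ does not raise weights, and $b_1$ lowers them. Hence $e^{tF}$ is a well-defined automorphism of the polynomial algebra, namely composition with the free flow. The polynomials of weight at most $W$ form an invariant space that contains $h$.

This is the space of observables used in [6]. There, an LTI block appends its state to the lifted state, and a nonlinearity of degree $p_j$ forms all products of at most $p_j$ entries. Every monomial in $x_{\le j}$ of weight at most $p_jw_j$ is a product of $p_j$ monomials of weight at most $w_j$. Indeed, if its variables are listed by decreasing weight, the partial sums of the weights cannot skip a multiple of $w_j$. By induction, $K_d$ is the dimension obtained in [6] after repetitions are deleted.

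### 2.3. Exact Koopman models

Fix an initial state $x^0$ and a set $\mathbb U\subseteq\mathbb R$ with at least two elements. Consider models
$$
\dot z=\mathsf A(u)z,\qquad y=\mathsf C(u)z, \tag{2.2}
$$
where $\mathsf A$ and $\mathsf C$ are arbitrary matrix functions on $\mathbb U$. Such a model is *exact* if, from some initial state, it reproduces the output of (2.1) from $x^0$ for all piecewise constant inputs with values in $\mathbb U$. Let $D_d$ be the least dimension of an exact model.

Nothing is assumed about how $z$ depends on $x$. A PITI or bilinear model takes the form (2.2) after one constant state is appended, so an exact one has at least $D_d-1$ states.

The *observation space* $\mathcal O$ is the smallest linear space that contains $h$ and is invariant under $F$ and $b_1$. It is also invariant under $e^{tF}$ and under the Lie algebra $\mathfrak L$ generated by $F$ and $b_1$. The following form of the classical criterion [3, 4] is proved in Appendix A.2.

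**Lemma 2.1.** *For every $x^0$ and $\mathbb U$, one has $D_d=\dim\mathcal O$. In particular, $D_d\le K_d$.*

## 3. Minimal Koopman embeddings of block-oriented chains

### 3.1. Dimension theorems

The first result needs no genericity assumption.

**Theorem 3.1.** *For all $\bar n\ge1$ and $\bar p\ge2$ there is $\gamma(\bar n,\bar p)>0$ such that every chain (2.1) with $n_i\le\bar n$ and $p_i\le\bar p$, of any depth, satisfies*
$$\gamma(\bar n,\bar p)\,K_d\le D_d\le K_d.$$

The *leading chain* is obtained by replacing each $f_i$ by its term of highest degree. A sequence of stages is *non-blocking* if, for every $\ell$, the leading chain with $u=0$ has $y_\ell\not\equiv0$ for every nonzero complex initial value of $x_{\le\ell}$.

**Theorem 3.2.** *Take an infinite sequence of stages (2.1) with bounded orders and degrees, and let $D_d$ and $K_d$ refer to its first $d$ stages. If the sequence is non-blocking, then*
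$$\lim_{d\to\infty}D_d/K_d=1.$$
*Otherwise, $\limsup_{d\to\infty}D_d/K_d<1$.*

**Corollary 3.3.** *In Theorem 3.2, suppose that no zero of any $G_\ell$ is a sum of poles of $G_1,\dots,G_{\ell-1}$, with repetitions allowed. Then $D_d/K_d\to1$. In particular, this holds for blocks without finite zeros, whatever their poles and whatever the polynomials.*

The constant in our proof of Theorem 3.1 is very small. At moderate depth, the next bound is more useful.

**Proposition 3.4.** *For every chain (2.1) with $d\ge3$,*
$$D_d\ge\#\Big\{(\alpha_1,\dots,\alpha_{d-2}):\ \sum_{j\le d-2}w_{j+2}|\alpha_j|\le W\Big\}.$$
*If all degrees are equal, this gives $K_{d-2}\le D_d\le K_d$.*

Sections 3.2 and 3.3 construct a large space of products inside $\mathcal O$. Sections 3.4 and 3.5 identify leading monomials of this space, and Section 3.6 counts them.

### 3.2. Injecting a polynomial at the input of a block

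Let $\eta_\ell=f_\ell^{(p_\ell-1)}(y_\ell)$, a nonconstant affine function of $y_\ell$. Define $\mathcal Y_\ell\subseteq\mathbb R[x_{<\ell}]$ as the smallest linear spaces with $\mathcal Y_1=\mathbb R$ and
$$
\begin{aligned}
&\text{(R1)}\quad \mathcal Y_\ell^{\,p_\ell}\subseteq\mathcal Y_{\ell+1},\\
&\text{(R2)}\quad (P\dot Q-\dot PQ)\,\mathcal Y_\ell^{\,p_\ell-2}\subseteq\mathcal Y_{\ell+1}\quad\text{for }P,Q\in\mathcal Y_\ell,\\
&\text{(R3)}\quad \eta_\ell\,\mathcal Y_\ell^{\,p_\ell p_{\ell+1}-1}\subseteq\mathcal Y_{\ell+2}.
\end{aligned}
$$
Each $\mathcal Y_\ell$ contains $1$ and depends only on the stages before $\ell$.

**Lemma 3.5.** *If $\ell\le d$ and $P\in\mathcal Y_\ell$, then $Pb_\ell\in\mathfrak L$.*

*Proof.* The claim holds for $\ell=1$. We check that the three rules preserve it.

Call a field *$\ell$-flat* if it has only an $x_\ell$-component and this component depends only on $x_{<\ell}$. Two $\ell$-flat fields commute. For an $\ell$-flat field $T$,
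$$
[T,F]=(A_\ell T-\dot T)+(c_\ell T)f_\ell'(y_\ell)\,b_{\ell+1}. \tag{3.1}
$$
The first term is $\ell$-flat, and the second is absent if $\ell=d$.

Let $r$ be the relative degree of $G_\ell$, so that $c_\ell A_\ell^kb_\ell=0$ for $k<r-1$ and $m=c_\ell A_\ell^{r-1}b_\ell\ne0$. Take $P\in\mathcal Y_\ell$ and bracket $Pb_\ell$ with $F$ a total of $r-1$ times. The second term of (3.1) vanishes each time. Thus $\mathfrak L$ contains the $\ell$-flat field
$$T_P=m^{-1}(A_\ell-F)^{r-1}(Pb_\ell),$$
where $F$ acts entrywise. With $T_P'=A_\ell T_P-\dot T_P$ and $\mu=c_\ell A_\ell^rb_\ell/m$, the binomial formula gives
$$c_\ell T_P=P,\qquad c_\ell T_P'=\mu P-r\dot P.$$

**Rule (R1).** By (3.1),
$$
[T_{P_k},\dots,[T_{P_1},F]\dots]=P_1\cdots P_k\,f_\ell^{(k)}(y_\ell)\,b_{\ell+1}\qquad(k\ge2). \tag{3.2}
$$
For $k=1$ there is the additional term $T_{P_1}'$. Taking $k=p_\ell$ proves the claim, because $f_\ell^{(p_\ell)}$ is a nonzero constant.

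**Rule (R2).** Again by (3.1),
$$
\begin{aligned}
\big[[T_P,F],[T_Q,F]\big]
&=\big(Q\,c_\ell T_P'-P\,c_\ell T_Q'\big)f_\ell''(y_\ell)\,b_{\ell+1}\\
&=r(P\dot Q-\dot PQ)f_\ell''(y_\ell)\,b_{\ell+1}.
\end{aligned}
$$
Bracketing with $p_\ell-2$ further fields $T_{P_i}$ proves the claim.

**Rule (R3).** Put $\Phi=\eta_\ell P_1\cdots P_{p_\ell-1}$ with $P_i\in\mathcal Y_\ell$. The bracket in (3.2) with $k=p_\ell-1$ equals $\Phi b_{\ell+1}$ plus an $\ell$-flat field. Let $r'$ be the relative degree of $G_{\ell+1}$. By (3.1), applied at both levels, $k\le r'-1$ further brackets with $F$ give an $\ell$-flat field plus
$$\Phi A_{\ell+1}^kb_{\ell+1}+\sum_{i<k}\Phi_iA_{\ell+1}^ib_{\ell+1},\qquad \Phi_i\in\mathbb R[x_{\le\ell}].$$
Take $k=r'-1$, bracket once more, and normalize. This shows that $\mathfrak L$ contains
$$X+X'+\Phi f_{\ell+1}'(y_{\ell+1})\,b_{\ell+2},$$
where $X$ is $\ell$-flat and $X'$ is $(\ell+1)$-flat.

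For $Q\in\mathcal Y_\ell^{p_\ell}$, the $(\ell+1)$-flat field $T_Q$ depends only on $x_{<\ell}$. It therefore commutes with both $X$ and $X'$. Bracketing with $p_{\ell+1}-1\ge1$ such fields leaves a nonzero multiple of $\Phi Q_1\cdots Q_{p_{\ell+1}-1}b_{\ell+2}$, as required. ∎

### 3.3. Multiplying injected polynomials

Let
$$\mathcal Z_\ell=\operatorname{span}\{e^{tF}P:P\in\mathcal Y_\ell,\ t\in\mathbb R\}=\sum_{k\ge0}F^k\mathcal Y_\ell.$$
For real $s\ge0$, let $\mathcal U(s)$ be the sum of all products $\mathcal Z_{\ell_1}\cdots\mathcal Z_{\ell_m}$ with $\ell_i\le d$ and $\sum_iw_{\ell_i}\le s$. The empty product is $\mathbb R$. These spaces increase with $s$ and with $d$, and
$$\mathcal U(s)\,\mathcal U(s')\subseteq\mathcal U(s+s').$$

**Lemma 3.6.** *One has $\mathcal U(W)\subseteq\mathcal O$.*

*Proof.* By adding factors $\mathcal Z_1=\mathbb R$, we may assume that $\sum_iw_{\ell_i}=W$. Order the indices so that $\ell_1\le\dots\le\ell_m$.

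The derivation $B_\ell(t)=e^{tF}b_\ell e^{-tF}$ annihilates $\mathbb R[x_{<\ell}]$ and lowers weights by at least $w_\ell$. For $P\in\mathcal Y_\ell$, the operator
$$e^{tF}(Pb_\ell)e^{-tF}=(e^{tF}P)\,B_\ell(t)$$
preserves $\mathcal O$ by Lemma 3.5. Apply such operators to $h$ in the order $\ell_1,\dots,\ell_m$. No operator differentiates a coefficient introduced before it. Hence
$$
\kappa(t)\prod_{i=1}^me^{t_iF}P_i\in\mathcal O,\qquad
\kappa(t)=B_{\ell_m}(t_m)\cdots B_{\ell_1}(t_1)h .
$$
By the weight count, $\kappa$ does not depend on $x$. It is analytic in $t$. If $\kappa\not\equiv0$, then the product lies in $\mathcal O$ for a dense set of $t$, and so for all $t$.

Let $\mathfrak B_\ell=\operatorname{span}\{\operatorname{ad}_F^kb_\ell:k\ge0\}$. The Taylor coefficients of $\kappa$ span $\mathfrak B_{\ell_m}\cdots\mathfrak B_{\ell_1}h$, so it remains to show that this space is nonzero. Formula (3.2) with all $P_i=1$ expresses $b_{\ell+1}$ as a commutator of $p_\ell$ elements of $\mathfrak B_\ell$. The space of operator products $\mathfrak B_\ell^{p_\ell}$ is invariant under $\operatorname{ad}_F$. Therefore
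$$\mathfrak B_{\ell+1}\subseteq\mathfrak B_\ell^{\,p_\ell}.$$

If $\ell_1<d$, then the number of indices equal to $\ell_1$ is divisible by $p_{\ell_1}$, because $w_{\ell_1+1}$ divides $W$ and all the other weights. Replacing each group of $p_{\ell_1}$ such indices by one index $\ell_1+1$ can only shrink the space. Repeating this step leads to $\mathfrak B_d^{p_d}h$. That space contains $T^{p_d}h=f_d^{(p_d)}\ne0$, where $T$ is the $d$-flat field $T_P$ with $P=1$. ∎

### 3.4. Producing a prescribed leading monomial

Order monomials lexicographically, with $\xi_{j,k}$ above $\xi_{j',k'}$ if $j>j'$, or if $j=j'$ and $k>k'$. Leading monomials multiply, and the dimension of a polynomial space equals the number of its leading monomials.

For $k<n_j-1$, we have $\dot\xi_{j,k}\in\xi_{j,k+1}+\mathbb R[x_{<j}]$. Since $\eta_j\in\mathcal Y_{j+2}$, it follows that
$$
\mathcal Z_{j+2}\ \text{ contains an element of }\ \xi_{j,k}+\mathbb R[x_{<j}]\qquad(0\le k<n_j). \tag{3.3}
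$$
Using (3.3) costs $w_{j+2}$ for a variable of weight $w_j$. The next lemma makes the difference available to earlier variables. Let $\Lambda_\ell$ be the set of leading monomials of $\mathcal Y_\ell$, and put
$$g=\bar n+1,\qquad M=g\,\bar p^{\,g}.$$

**Lemma 3.7.** *One has $1\in\Lambda_\ell$ and $\Lambda_\ell^{p_\ell}\subseteq\Lambda_{\ell+1}$. For $j+g\le d$ and $0\le k<n_j$,*
$$
\xi_{j,k}\,\Lambda_j^{\,w_{j+g}/w_j-1}\subseteq\Lambda_{j+g}. \tag{3.4}
$$

*Proof.* The first two claims follow from (R1). Put $q_k=w_{j+2+k}/w_j$. We show that, for every product $\Pi$ of $q_k-1$ elements of $\mathcal Y_j$, the space $\mathcal Y_{j+2+k}$ contains a polynomial
$$Q=\Pi\,\xi_{j,k}+\sum_{i<k}\Pi_i\,\xi_{j,i}+\Pi_*,\qquad \Pi_i,\Pi_*\in\mathbb R[x_{<j}].$$

For $k=0$, this is (R3). Suppose it holds for some $k<n_j-1$, and let $\ell=j+2+k$. By (R1), any product $P$ of $q_k$ elements of $\mathcal Y_j$ lies in $\mathcal Y_\ell$. The polynomial $P\dot Q-\dot PQ$ has the displayed form, with first term $P\Pi\,\xi_{j,k+1}$. Rule (R2) allows $p_\ell-2$ more such products as factors. This gives $p_\ell q_k-1=q_{k+1}-1$ arbitrary factors from $\mathcal Y_j$ and completes the induction.

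Finally, $j+2+k\le j+g$. Rule (R1) carries $Q$ to level $j+g$ and supplies the remaining factors. Taking leading monomials gives (3.4). ∎

**Lemma 3.8.** *Let $\beta_j=w_j|\alpha_j|$ and $0\le S\le W$. If*
$$
M\beta_j+\sum_{i>j}\beta_i\le S\qquad(j=1,\dots,d), \tag{3.5}
$$
*then $\xi^\alpha$ is a leading monomial of $\mathcal U(S)$.*

*Proof.* If $j>d-g$, then $Mw_j>W$, so $\alpha_j=0$. We omit such terms below. For $i<\ell$, condition (3.5) gives
$$|\alpha_i|w_{i+g}\le\frac{M\beta_i}{g}\le\frac1g\Big(S-\sum_{k\ge\ell}\beta_k\Big).$$
Consequently,
$$
\sum_{i\ge\ell}\beta_i+\sum_{\ell-g\le i<\ell}|\alpha_i|w_{i+g}\le w_\ell\lfloor S/w_\ell\rfloor. \tag{3.6}
$$
We may round down on the right because the left side is a multiple of $w_\ell$.

Call a factor $\Lambda_\ell$ in a product of sets a *slot* of level $\ell$ and size $w_\ell$. By Lemma 3.7, each of the following operations replaces the product by a subset of it:

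- *Split* a slot of level $\ell+1$ into $p_\ell$ slots of level $\ell$.
- *Trade* a slot of level $j+g$ for one coordinate of $x_j$ and slots of level $j$ with total size $w_{j+g}-w_j$.

Start with the slots given by the greedy expansion of $\lfloor S\rfloor$ in the sizes $w_d,\dots,w_1$. Their product consists of leading monomials of $\mathcal U(S)$. For each $\ell\le d$, the slots of level at least $\ell$ have total size $w_\ell\lfloor S/w_\ell\rfloor$.

For $j=d-g,\dots,1$, put $\ell=j+g$ and split all higher slots down to level $\ell$. After the earlier trades, the slots of level $\ell$ have total size
$$w_\ell\lfloor S/w_\ell\rfloor-\sum_{i\ge\ell}\beta_i-\sum_{j<i<\ell}|\alpha_i|w_{i+g}.$$
By (3.6), this is at least $|\alpha_j|w_\ell$. Trade $|\alpha_j|$ of these slots for the coordinates prescribed by $\alpha_j$. At the end, choosing $1$ in every remaining slot gives $\xi^\alpha$. ∎

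### 3.5. Producing monomials of the first stages

Condition (3.5) prevents the first few stages from using most of the remaining weight. For non-blocking sequences, time shifts remove this restriction up to an arbitrarily small relative loss.

**Lemma 3.9.** *Consider a non-blocking infinite sequence of stages with bounded degrees. For every $J$ and $\varepsilon>0$ there is $C\ge0$ such that, for all sufficiently large $d$, every monomial in $x_{\le J}$ of weight $s$ belongs to $\mathcal U((1+\varepsilon)s+C)$.*

*Proof.* It suffices to treat the powers of one coordinate $\xi$ of $x_j$, where $j\le J$. No constant below depends on $d$. For complex $x$, set
$$
\|x\|_k=\max_{i\le k,\ 0\le r<n_i}|\xi_{i,r}(x)|^{1/w_i},\qquad
|P|_x=\max_{0\le t\le1}|(e^{tF}P)(x)|.
$$

**Step 1: growth of the block outputs.** The weight-preserving part of $F$ is the drift of the leading chain. Hence the part of $e^{tF}\eta_k$ of weight $w_k$ is a nonzero multiple of the free output $y_k(t)$ of that chain. This output is analytic in $t$. By the non-blocking condition, its maximum modulus on $[0,1]$ has a positive lower bound on the compact set $\|x\|_k=1$. The other parts of $e^{tF}\eta_k$ have smaller weight. Weighted scaling therefore gives constants $a_k,R_k>0$ with
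$$
|\eta_k|_x\ge a_k\|x\|_k^{w_k}\qquad\text{whenever }\|x\|_k\ge R_k. \tag{3.7}
$$

**Step 2: an injected polynomial of almost full weight.** Define $P_j=1$ and
$$P_{k+2}=\eta_kP_k^{\,p_kp_{k+1}-1},\qquad k=j,j+2,\dots.$$
By (R3), $P_k\in\mathcal Y_k$. The weight $\omega_k$ of $P_k$ satisfies
$$1-\frac{\omega_{k+2}}{w_{k+2}}=\Big(1-\frac1{p_kp_{k+1}}\Big)\Big(1-\frac{\omega_k}{w_k}\Big).$$
Since the degrees are bounded, we can fix $\ell$ with $w_\ell\le(1+\varepsilon)\omega_\ell$. Write $P=P_\ell$ and $\omega_\ell=\nu w_j$, where $\nu$ is a positive integer.

For each $k$, the functions $t\mapsto(e^{tF}\eta_k)(x)$ lie in one finite-dimensional space of entire functions. A product of nonzero entire functions cannot vanish identically on $[0,1]$. By compactness of unit spheres, $|P|_x$ is thus at least a positive constant times the product of $|\eta_k|_x$ over the factors of $P$.

All these factors have $k\ge j$, so $\|x\|_k\ge\|x\|_j$. By (3.7), $|P|_x$ is at least a positive constant times $\|x\|_j^{\nu w_j}$ when $\|x\|_j$ is large. Let $\zeta_1,\dots,\zeta_m\in\mathcal Z_\ell$ be a basis of the span of $1$ and all $e^{tF}P$. We obtain a constant $a$ with
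$$
|\xi(x)^\nu|\le a\max_i|\zeta_i(x)|\qquad\text{for all complex }x. \tag{3.8}
$$

**Step 3: a monic relation.** Consider the cone of all points $\lambda(\xi(x)^\nu,\zeta_1(x),\dots,\zeta_m(x))$ with complex $\lambda$ and $x$. It is the image of a complex polynomial map, so it is constructible by Chevalley's theorem and its Euclidean and Zariski closures coincide. By (3.8), this closure does not contain $(1,0,\dots,0)$.

Some homogeneous polynomial, of degree $q$ say, therefore vanishes on the cone and equals $1$ at that point. Taking real parts of its coefficients gives
$$\xi^{\nu q}\in\sum_{i<q}\mathcal Z_\ell^{\,q-i}\,\xi^{\nu i}.$$
Apply this relation repeatedly and use $1\in\mathcal Z_\ell$. For every $N\ge0$, it follows that
$$\xi^N\in\sum_{i<\nu q}\mathcal Z_\ell^{\lfloor N/\nu\rfloor}\,\xi^i.$$

The polynomials in (3.3) for stages $1,\dots,j$ generate $\mathbb R[x_{\le j}]$. Thus the finitely many $\xi^i$ on the right lie in some $\mathcal U(C)$ once $d\ge\ell$. Finally, $\lfloor N/\nu\rfloor w_\ell\le(1+\varepsilon)Nw_j$. ∎

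### 3.6. Proving the main results

Choose $\xi^\alpha$ uniformly among the $K_d$ monomials of weight at most $W$. By Lemma 2.1, $D_d/K_d$ is the probability that $\xi^\alpha$ is a leading monomial of $\mathcal O$. Define
$$\beta_j=w_j|\alpha_j|,\qquad s_j=W-\sum_{i>j}\beta_i=s_0+\sum_{i\le j}\beta_i.$$
Thus $s_j$ is the weight available to the first $j$ stages, and $s_0$ is the unused weight. The following estimates are proved in Appendix A.1.

**Lemma 3.10.** *Let $1\le j\le d$, and let $L\ge1$ be an integer. Conditionally on $\alpha_{j+1},\dots,\alpha_d$:*

*(a) $\Pr(L\beta_j\le s_j)\ge L^{-\bar n}$.*

*(b) If $j\ge3$, then $\Pr(L\beta_j>s_j)\le\dfrac{9\bar n^3L^2}{(j-1)(j-2)}$.*

*(c) If $s_j>0$, then $\Pr(s_0=k)\le j\bar n/s_j$ for every $k$.*

Since $s_d=W\ge2^d$, part (c) implies, for bounded orders and every fixed $C$, that
$$
\Pr(s_0\le C)\to0\qquad(d\to\infty). \tag{3.9}
$$

#### 3.6.1. Proof of Theorem 3.1

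If $M\beta_j\le s_j$ for all $j$, then Lemma 3.8 applies with $S=W$. By Lemma 3.6, $\xi^\alpha$ is then a leading monomial of $\mathcal O$.

The $j$th condition depends only on $\alpha_j,\dots,\alpha_d$. Put $J=18\bar n^3M^2+1$. By Lemma 3.10(b), the probability that some condition with $j>J$ fails is at most
$$\sum_{j>J}\frac{9\bar n^3M^2}{(j-1)(j-2)}=\frac12.$$
Apply Lemma 3.10(a) to the remaining indices in decreasing order. This proves the theorem with $\gamma=\tfrac12M^{-\bar nJ}$. ∎

#### 3.6.2. Proof of Theorem 3.2: non-blocking sequences

Fix $\delta>0$. Using Lemma 3.10, make the following choices in order, all independently of $d$.

1. Choose $J$ such that $\Pr(M\beta_j>s_j\text{ for some }j>J)\le\delta$.
2. Choose an integer $L\ge4J\bar n/\delta$. Then $\Pr(0<s_0<4s_J/L)\le\delta$.
3. Choose $J'>J$ such that $\Pr(ML\beta_j>s_j\text{ for some }j>J')\le\delta$.
4. Put $\varepsilon=\delta/(4J'\bar n)$. Then $\Pr(0<s_0<4\varepsilon s_{J'})\le\delta$.

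Let $C$ be given by Lemma 3.9 for $J'$ and $\varepsilon$, and put $C'=\sum_{j\le J'}n_jw_j$. By (3.9), $\Pr(s_0\le4(C+C'))\le\delta$ for large $d$. With probability at least $1-5\delta$, none of these five events occurs.

For such an $\alpha$, write $\alpha=\alpha'+\alpha''$, where
$$
\alpha_j'=\begin{cases}0,&j\le J,\\ \lfloor\alpha_j/L\rfloor\ \text{(entrywise)},&J<j\le J',\\ \alpha_j,&j>J'.\end{cases}
$$
Let $\beta_j'=w_j|\alpha_j'|$. For $j>J$, choices 1 and 3 give $M\beta_j'\le s_j/L$. Hence
$$
M\beta_j'\le\frac{s_J}{L}+\sum_{J<i\le j}\frac{\beta_i}{L}
\le\frac{s_0}{4}+C'+\sum_{i\le j}\beta_i'
\le\frac{s_0}{2}+\sum_{i\le j}\beta_i'.
$$
For $j\le J$, the resulting inequality is trivial. Thus $\alpha'$ satisfies (3.5) with $S=\operatorname{wt}(\alpha')+s_0/2\le W$, and $\xi^{\alpha'}$ is a leading monomial of $\mathcal U(S)$.

The monomial $\xi^{\alpha''}$ involves only $x_{\le J'}$ and has weight at most $s_{J'}$. Since $\varepsilon s_{J'}+C\le s_0/2$, Lemma 3.9 gives
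$$\xi^{\alpha''}\in\mathcal U\big(\operatorname{wt}(\alpha'')+s_0/2\big).$$
The two arguments of $\mathcal U$ sum to $W$. By Lemma 3.6, $\xi^\alpha$ is a leading monomial of $\mathcal O$. Therefore $D_d/K_d\ge1-5\delta$ for all large $d$. ∎

#### 3.6.3. Proof of Theorem 3.2: blocking sequences

Suppose the free leading chain has $y_\ell\equiv0$ from a nonzero complex value $x^*$ of $x_{\le\ell}$. Let $\mathcal I$ consist of the real polynomials in $x_{\le\ell}$ of weight at most $w_\ell$ whose part of weight $w_\ell$ vanishes along this trajectory. This space contains $1$ and $y_\ell$, and it is invariant under $F$ and $b_1$.

For $d>\ell$, define
$$\mathcal V=\bigoplus_\alpha\xi^\alpha\,\mathcal I^{(W-\operatorname{wt}(\alpha))/w_\ell},$$
where $\xi^\alpha$ runs over the monomials in $x_{>\ell}$ of weight at most $W$. Each $F\xi^\alpha$ is a combination of such monomials of no greater weight, and of monomials of weight $\operatorname{wt}(\alpha)-w_{\ell+1}$ multiplied by $f_\ell(y_\ell)\in\mathcal I^{p_\ell}$. Hence $\mathcal V$ is invariant under $F$ and $b_1$. It contains $h$, so $\mathcal O\subseteq\mathcal V$.

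We next bound $\dim\mathcal I^k$ for $k\ge1$. Homogenize polynomials to weight $kw_\ell$ with an extra variable $\xi_0$ of weight one. Every element of $\mathcal I^k$ then vanishes to order at least $k$ at $(0,x^*)$.

Choose a coordinate $\xi$ with $\xi(x^*)\ne0$. There are $N=n_1+\dots+n_\ell$ other variables, including $\xi_0$. Give each of them an exponent that is divisible by $w_\ell$ and smaller than $k/N$. Every such choice has weight below $kw_\ell$ and is completed to weight $kw_\ell$ by a unique power of $\xi$. The resulting monomials span a space of dimension at least $(k/(Nw_\ell))^N$.

The substitution $\xi=\xi(x^*)$ maps this space injectively to polynomials of ordinary degree less than $k$. A nonzero polynomial of that degree cannot vanish to order $k$ at a point. The space therefore meets the homogenized $\mathcal I^k$ only in zero. Since $H_\ell(kw_\ell)\le(2kw_\ell)^N$, we get
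$$\dim\mathcal I^k\le(1-\vartheta)H_\ell(kw_\ell),\qquad \vartheta=(2Nw_\ell^2)^{-N}.$$
Summing over $\alpha$ gives $D_d/K_d\le1-\vartheta\Pr(s_\ell>0)$. The probability tends to one by (3.9), because $s_\ell\ge s_0$. ∎

#### 3.6.4. Proof of Corollary 3.3

Suppose the free leading chain has $y_\ell\equiv0$ from a nonzero value of $x_{\le\ell}$. Let $j$ be the first stage with a nonzero initial state. The earlier stages stay at rest, so $y_j\not\equiv0$ by observability. Let $k>j$ be the first index with $y_k\equiv0$.

Then $v_{k-1}$ is a nonzero exponential polynomial, and its exponents are sums of poles of $G_1,\dots,G_{k-1}$. By the input–output equation of block $k$, it is annihilated by the numerator of $G_k$ evaluated at $d/dt$. Its exponents are therefore zeros of $G_k$, contrary to the assumption. Thus the sequence is non-blocking, and Theorem 3.2 applies. ∎

#### 3.6.5. Proof of Proposition 3.4

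By (3.3) and Lemma 3.6, each exponent counted in the proposition gives a leading monomial of $\mathcal O$. If all degrees equal $p$, dividing the constraint by $p^2$ gives $\sum_{j\le d-2}w_j|\alpha_j|\le w_{d-1}$. This has $K_{d-2}$ solutions. ∎

## 4. Examples

The first example shows the size of the bounds for the simplest chains. The second shows that the constant in Theorem 3.1 cannot be absolute.

### 4.1. First-order blocks and quadratic nonlinearities

Let $n_i=1$ and $p_i=2$ for all $i$. Doubling the weights and filling up with ones shows that $K_d+1$ is the number of partitions of $2^{d+1}$ into powers of two. Mahler's estimate [11] gives $\log_2K_d\sim d^2/2$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $K_d$ | 3 | 9 | 35 | 201 | 1,827 | 27,337 | 692,003 | 30,251,721 |

These blocks have no finite zeros. Hence $D_d\sim K_d$ for every choice of poles, nonzero gains, and quadratics. This includes
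$$\dot x_1=u,\qquad \dot x_i=x_{i-1}^2\quad(2\le i\le d),\qquad y=x_d^2.$$
For $u=0$, its output is a polynomial in time of degree at most $2^d-2$. At depth ten, 1,023 observables therefore describe all free responses. With the input present, Proposition 3.4 requires at least 30,251,721.

The same lower bound holds for every chain (2.1) of depth ten. Indeed, $n_j\ge1$ and $w_{j+2}/W\le2^{j+1-d}$, so the count in Proposition 3.4 is smallest for first-order blocks and quadratics.

### 4.2. Savings from high orders and high degrees

Take
$$G_1(s)=s^{-n},\qquad f_1(y_1)=y_1^2,\qquad G_2(s)=\frac{s^{2n-1}}{(s+1)^{2n}},$$
and continue with quadratics and first-order blocks. Here $F^{2n-1}(y_1^2)=0$. Consequently, the vector of quadratic forms
$$Q(x_1)=-\sum_{k=0}^{2n-2}A_2^{-k-1}b_2\,F^k(y_1^2)$$
satisfies $\dot Q=A_2Q+b_2y_1^2$. The numbers $-c_2A_2^{-k-1}b_2$ are the Taylor coefficients of $G_2$ at zero, so $c_2Q=0$.

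With $\tilde x_2=x_2-Q(x_1)$, we have $F\tilde x_2=A_2\tilde x_2$ and $y_2=c_2\tilde x_2$. The input field maps $\tilde x_2$ to linear functions of $x_1$. In the new coordinates we may therefore give $x_1$ weight two, and neither $F$ nor $b_1$ raises weights.

It follows that $D_d$ is at most the number of monomials counted by $K_d$ in which all exponents of $x_1$ are even. When $s_0\ge n$, increasing any subset of these exponents by one gives $2^n$ monomials of weight at most $W$, and these families are disjoint. By (3.9),
$$\limsup_{d\to\infty}D_d/K_d\le2^{-n}.$$
Thus any valid constant in Theorem 3.1 satisfies $\gamma(2n,2)\le2^{-n}$.

Dependence on the degree is also necessary. Take $d=1$, $G_1(s)=s^{-3}$, and $f_1$ of degree $p$. The span of all $(e^{tF}y_1)^k$ with $0\le k\le p$ is invariant and contains $h$. Since $e^{tF}y_1$ is quadratic in $t$, we get $D_1\le\sum_{k=0}^p(2k+1)=(p+1)^2$, whereas $K_1=\binom{p+3}{3}$.

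## 5. Conclusions

For scalar series chains without feedthrough and with bounded orders and degrees, the embedding of [6] can be improved by at most a constant factor once its repeated monomials are deleted. If the sequence of stages is non-blocking, the fraction of states that can be saved tends to zero with the depth. The size of these embeddings is thus forced by the input–output behavior of each individual chain.

The results concern exact models that are linear in the lifted state. They do not cover approximate models, linear blocks with feedthrough, or parallel branches, whose outputs can cancel.

## Appendix A. Lemmas and proofs

### A.1. Proof of Lemma 3.10

Write $s=s_j$ and $H=H_j$, with $H=0$ on negative arguments. Conditionally, $(\alpha_1,\dots,\alpha_j)$ is uniform on a set of size $H(s)$.

**(a)** Replacing $\alpha_j$ by $\lfloor\alpha_j/L\rfloor$ maps this set into the event $L\beta_j\le s$. The map is at most $L^{n_j}$-to-one.

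**(b)** The event is empty if $s=0$, so assume $s>0$. The *load* of a coordinate is its weight times its exponent. Let $t$ be the least multiple of $w_j$ exceeding $s/(L\bar n)$. If $L\beta_j>s$, then some coordinate of $x_j$ has load at least $t$. For a fixed coordinate, this has probability $H(s-t)/H(s)$.

Let $\tau$ be the largest multiple of $w_{j-1}$ with $2\tau\le t$. Since $t/w_{j-1}$ is an integer of size at least two, $\tau\ge t/3$. There are at least $j-1$ coordinates in $x_{<j}$. Any two distinct ones both have load at least $\tau$ with probability
$$H(s-2\tau)/H(s)\ge H(s-t)/H(s).$$
In any monomial, at most $s/\tau$ coordinates have such a load. Counting ordered pairs gives
$$(j-1)(j-2)\frac{H(s-t)}{H(s)}\le\Big(\frac s\tau\Big)^2\le9L^2\bar n^2.$$
A union bound over the coordinates of $x_j$ proves (b).

**(c)** Let $a(m)=H(m)-H(m-1)$ count the monomials of weight exactly $m$. Multiplication by $\xi_{1,0}$ shows that $a$ is nondecreasing. Hence $\Pr(s_0=k)\le a(s)/H(s)$.

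Summing the loads over all monomials of weight $s$ gives
$$s\,a(s)=\sum_{i\le j}n_i\sum_{r\ge1}w_i\,a(s-rw_i).$$
By monotonicity, $w_i\,a(s-rw_i)\le\sum_{m=0}^{w_i-1}a(s-rw_i+m)$. Each inner sum is therefore at most $H(s)$, and $s\,a(s)\le j\bar nH(s)$. ∎

### A.2. Proof of Lemma 2.1

A basis of $\mathcal O$ gives an exact bilinear model, so $D_d\le\dim\mathcal O\le K_d$.

For the converse, note that the fields $F+ub_1$ with $u\in\mathbb U$ generate $\mathfrak L$. By Lemma 3.5, whose proof does not use the present lemma, every $b_i$ lies in $\mathfrak L$. The field $\operatorname{ad}_F^kb_i$ has no component before stage $i$, and its $x_i$-component is $(-A_i)^kb_i$. By controllability of the blocks, $\mathfrak L$ spans the tangent space at every point. Under this rank condition, the set reachable from $x^0$ by piecewise constant inputs has nonempty interior [5, 9].

Take an exact model of dimension $n_z$. For an input $\sigma$ with successive values $u_1,\dots,u_k$ and durations $t_1,\dots,t_k>0$, the final output of the chain is the polynomial
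$$\varphi_\sigma=e^{t_1(F+u_1b_1)}\cdots e^{t_k(F+u_kb_1)}h$$
evaluated at the starting state. For each reachable $x$, choose an input that reaches it, and let $z(x)$ be the corresponding model state. Exactness gives
$$\varphi_\sigma(x)=\mathsf C(u_k)e^{t_k\mathsf A(u_k)}\cdots e^{t_1\mathsf A(u_1)}z(x).$$

The restrictions of the $\varphi_\sigma$ to the reachable set thus span a space of dimension at most $n_z$. That set has interior, so the same bound holds for the polynomials themselves. Their span is closed, and hence contains all their derivatives at $t_1=\dots=t_k=0$. These derivatives span $\mathcal O$, so $\dim\mathcal O\le n_z$. ∎
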